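# A short proof of the weak convergence theorem for estimators of two ordered mean residual life functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hu, Kochar, Mukerjee and Samaniego (2002) estimated two mean residual life functions from independent samples under the restriction $M_1\le M_2$. Their main theorem decides, in three cases, whether the normalized estimators converge weakly on an interval $[0,b]$ that ends before the supports do. It assumes finite variances and sample sizes with $n_2/n_1\to\alpha\in(0,\infty)$. We derive all three cases from one expansion, and obtain the hardest case, nonconvergence, by evaluating that expansion at three points. For continuous distributions this proves the theorem as published. For distributions with atoms we show that the published statement needs correction, and we give a necessary and sufficient condition for convergence as $n_1$ runs through all the integers. We also prove asymptotic unbiasedness assuming only finite means, which answers a question of those authors.

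*MSC:* primary 62G05; 62G20; 60F17

*Keywords:* Mean residual life; Order restricted inference; Weak convergence; Tightness

## 1. Introduction

A nonnegative lifetime $X$ with survival function (s.f.) $S$ and finite mean has the mean residual life function (MRLF)

$$M(x)=E[X-x\mid X>x]=\frac1{S(x)}\int_x^\infty S(u)\,du, \tag{1.1}$$

taken to be $0$ where $S(x)=0$. The logarithm of the integral in (1.1) has derivative $-1/M$ almost everywhere on $\{S>0\}$. On that set, therefore,

$$S(x)=S(0)\,\frac{M(0)}{M(x)}\exp\Big\{-\int_0^x\frac{du}{M(u)}\Big\}. \tag{1.2}$$

Estimation of two MRLFs known to satisfy $M_1\le M_2$ was first considered by Ebrahimi (1993). Hu et al. (2002) developed the asymptotic theory of projection type estimators for this problem. Their main result, Theorem 5.2, assumes finite variances, common discontinuities of the two s.f.s, and sample sizes whose ratio has a finite positive limit. It asserts a Gaussian limit on $[0,b]$ when $M_1<M_2$, a limit built from minima and maxima of Gaussian processes when $M_1=M_2$, and no limit when the curves meet at a point and are separated on one side of it.

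Rojo (1995) had found this kind of nonconvergence for stochastically ordered s.f.s, and Hu et al. adapted his argument to their 1-sample problem. For two samples they used a separate, longer chain of probability inequalities. Later work on related estimators (El Barmi and Mukerjee, 2005, 2006; El Barmi et al., 2008) rules out the phenomenon through separation conditions. The limit theory of the unrestricted estimator, which Hu et al. take as known, is due to Yang (1978) and Hall and Wellner (1979). We know of no other proof of the theorem.

In this paper we use almost surely convergent versions of the empirical processes, as Hall and Wellner did. The effect of the restriction then reduces to the single term $(G-\sqrt{n_1}\,\Delta)^+$, where $G$ is a fixed Gaussian process and $\Delta=M_2-M_1$. If $\Delta$ has no small positive values, this term is eventually constant in $n_1$. Otherwise we choose the sample size so that $\sqrt{n_1}\,\Delta$ is large, near $1$ and near $0$ at three neighbouring points. Unless $G$ degenerates there, the path takes two steps in a vanishing interval with positive probability, and tightness forbids this.

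The same argument serves for one or two samples, for contact from either side, and for distributions with or without atoms. We also prove the limit theorem for the unrestricted estimator, so that the proof rests only on textbook results.

With atoms, two assertions of the published theorem are false as stated. We prove them under provisos that hold automatically for continuous distributions, and show by examples that the provisos cannot be omitted.

Section 2 recalls the estimators, and Section 3 proves their asymptotic unbiasedness under finite means. Section 4 contains the proof of the main theorem and the examples. Section 5 has some concluding remarks.

## 2. The estimators

Let $X$ and $Y$ be nonnegative lifetimes with finite means, s.f.s $S_1,S_2$ and MRLFs $M_1\le M_2$. Let $b_1\le\infty$ be the right endpoint of the support of $X$. Independent samples of sizes $n_1,n_2$ give the empirical s.f.s $\hat S_i$, and substitution in (1.1) gives the empirical MRLFs $\hat M_i$.

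Put $\hat w_i=n_i\hat S_i/(n_1\hat S_1+n_2\hat S_2)$, with $0/0=0$, and write $a^+=a\vee0$. The 2-sample estimators of Hu et al., their (2.5) and (2.6), are

$$M_1^*=\hat M_1-\hat w_2(\hat M_1-\hat M_2)^+,\qquad M_2^*=\hat M_2+\hat w_1(\hat M_1-\hat M_2)^+. \tag{2.1}$$

When $M_2$ is known, their estimator is $M_1^*=\hat M_1\wedge M_2$. This is the first formula in (2.1) with $\hat M_2=M_2$ and $\hat w_2=1$.

## 3. Asymptotic unbiasedness

Theorem 3.1 of Hu et al. proves asymptotic unbiasedness under finite variances, and the remark after it leaves open whether finite means suffice. They do. This section is independent of the next.

**Theorem 3.1.** *If $X$ and $Y$ have finite means and $M_1\le M_2$, then $E|M_i^*(x)-M_i(x)|\to0$ as $n_1,n_2\to\infty$, for every $x\ge0$ and $i=1,2$.*

**Proof.** By (2.1) and the ordering,

$$|M_i^*-\hat M_i|\le(\hat M_1-\hat M_2)^+\le|\hat M_1-M_1|+|\hat M_2-M_2|.$$

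So it suffices to show that $\hat M_i(x)\to M_i(x)$ in $L^1$. If $S_i(x)=0$, both vanish a.s. Otherwise $0\le\hat M_i(x)\to M_i(x)$ a.s. by the strong law. Conditioning on which observations exceed $x$, as in Yang (1978), gives

$$E\hat M_i(x)=M_i(x)\,P[\hat S_i(x)>0]\to M_i(x).$$

Scheffé's lemma completes the proof. □

## 4. Weak convergence

From now on $X$ and $Y$ have finite variances, and $0<b<b_1$ is fixed. Then $S_1(b)>0$, and $S_2(b)>0$ because $M_2(b)\ge M_1(b)>0$. Nothing is assumed about the discontinuities of the s.f.s. Weak convergence, written $\Rightarrow$, refers to the Skorohod topology on $D[0,b]$, or its product for pairs. The norm $\|\cdot\|$ is the supremum on $[0,b]$. Put

$$Z_{in_i}=\sqrt{n_i}(\hat M_i-M_i),\qquad Z^*_{in_i}=\sqrt{n_i}(M_i^*-M_i),$$

and let $\sigma_1^2(x)=\operatorname{Var}[X\mid X>x]$ and $\sigma_2^2(x)=\operatorname{Var}[Y\mid Y>x]$.

Besides the central limit theorem we use three standard facts.

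- **(D)** The uniform empirical process converges weakly in $D[0,1]$ to a Brownian bridge (Billingsley, 1968, Theorem 16.4).
- **(S)** A weakly convergent sequence in a separable metric space has an a.s. convergent version (Billingsley, 1999, Theorem 6.7).
- **(T)** Let $\{V_k\}$ be tight in $D[0,b]$, as it is if it converges weakly. If $s_k$ lies between $r_k$ and $t_k$, and $t_k-r_k\to0$, then $|V_k(s_k)-V_k(r_k)|\wedge|V_k(t_k)-V_k(s_k)|\to0$ in probability (Billingsley, 1968, Theorem 15.3).

The following lemma is Yang's theorem in almost sure form. The first identity in (4.2) is the one used by Hall and Wellner (1979).

**Lemma 4.1.** *The estimators on $[0,b]$ have versions, with the same joint law for each $(n_1,n_2)$, such that $\|\hat S_i-S_i\|\to0$ and $\|Z_{in_i}-Z_i\|\to0$ a.s. Here $Z_1,Z_2$ are independent mean-zero Gaussian processes with paths in $D[0,b]$, and*

$$\operatorname{Cov}[Z_i(x),Z_i(y)]=\sigma_i^2(y)/S_i(x),\qquad x\le y. \tag{4.1}$$

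**Proof.** We treat one sample, dropping the subscript, and then take the product of the two probability spaces.

Write $F=1-S$ and $X_j=F^{-1}(U_j)$ with $U_j$ independent uniforms. Let $\beta_n$ be the empirical process of the $U_j$, and let $\xi_n=\sqrt n(\bar X-EX)$. The pairs $(\beta_n,\xi_n)$ are tight, since each coordinate converges weakly. Their finite-dimensional distributions have mean-zero normal limits. By (D) and (S) we may thus assume that they converge a.s. to a Gaussian pair $(\beta,\xi)$, and $\beta_n\to\beta$ uniformly because $\beta$ is continuous.

On $[0,b]$ the estimators are functions of $(\beta_n,\xi_n)$. Indeed, $\hat S=S-\beta_n(F)/\sqrt n$ and

$$\begin{aligned}\hat S(x)Z_n(x)&=\sqrt n\int_x^\infty(\hat S-S)\,du-M(x)\sqrt n\,(\hat S-S)(x)\\&=\xi_n+\int_0^x\beta_n(F(u))\,du+M(x)\beta_n(F(x)).\end{aligned} \tag{4.2}$$

The last line converges uniformly on $[0,b]$, and $\hat S\to S\ge S(b)>0$ uniformly. Hence $Z_n$ converges uniformly to a mean-zero Gaussian process.

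For the original sample, (4.2) equals $n^{-1/2}\sum_jf_x(X_j)$, where $f_x(t)=(t-x-M(x))I[t>x]$ and $Ef_x(X)=0$. If $x\le y$, then $f_x-f_y$ is constant on $(y,\infty)$. So $Ef_x(X)f_y(X)=Ef_y^2(X)=S(y)\sigma^2(y)$, which gives (4.1). □

### 4.1. The 2-sample case

Let $n=n_1$ run through the positive integers, with $n_2/n\to\alpha\in(0,\infty)$. Write $\mathbf Z_n^*=(Z^*_{1n_1},Z^*_{2n_2})'$ and $\mathbf Z=(Z_1,Z_2)'$, and put

$$\Delta=M_2-M_1,\qquad G=Z_1-\frac{Z_2}{\sqrt\alpha},\qquad \tau^2=\operatorname{Var}G=\frac{\sigma_1^2}{S_1}+\frac{\sigma_2^2}{\alpha S_2},$$

$$w_2=1-w_1=\frac{\alpha S_2}{S_1+\alpha S_2},\qquad \mathbf v=(-w_2,\ \sqrt\alpha\,w_1)'.$$

All these functions are right continuous with left limits on $[0,b]$, and $w_2$ is bounded away from $0$.

Use the versions of Lemma 4.1, and let $o(1)$ denote a term that tends to $0$ uniformly on $[0,b]$, a.s. Then $\hat w_i=w_i+o(1)$ and $\sqrt n(\hat M_1-\hat M_2)=G-\sqrt n\Delta+o(1)$. The map $a\mapsto a^+$ is Lipschitz, and $(G-\sqrt n\Delta)^+\le\|G\|$. Thus (2.1) becomes

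$$\mathbf Z_n^*=\mathbf Z+\mathbf v\,(G-\sqrt n\,\Delta)^++o(1). \tag{4.3}$$

This is an almost sure form of (5.6) and (5.7) of Hu et al.

**Theorem 4.1.** *Under the assumptions above, the following hold.*

(a) *If the nonzero values of $\Delta$ on $[0,b]$ are bounded away from $0$, then*

$$\mathbf Z_n^*\Rightarrow\mathbf W=\mathbf Z+\mathbf v\,G^+I[\Delta=0].$$

(b) *If there are points $x_k\in[0,b]$ with $0<\Delta(x_k)\to0$ and $\inf_k\tau(x_k)>0$, then $\{Z^*_{1n}\}$ is not tight, so $\mathbf Z_n^*$ does not converge weakly.*

**Proof.** (a) For large $n$ we have $\sqrt n\Delta\ge\|G\|$ wherever $\Delta\ne0$. Then (4.3) reads $\mathbf Z_n^*=\mathbf W+o(1)$.

(b) Passing to a subsequence, assume that $x_k$ is monotone and $\Delta(x_{k+1})/\Delta(x_k)\to0$. Take $n(k)=\lceil\Delta(x_k)^{-2}\rceil$. The values of $\sqrt{n(k)}\,\Delta$ at $x_{k-1},x_k,x_{k+1}$ then tend to $\infty,1,0$.

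Since one-sided limits exist, $(Z_1(x_k),G(x_k),w_2(x_k))$ converges, say to $(z,g,w)$. Here $w$ is a positive constant, and $g$ is normal with variance $\lim\tau^2(x_k)>0$. By (4.3), the values of $Z^*_{1n(k)}$ at $x_{k-1},x_k,x_{k+1}$ tend a.s. to

$$z,\qquad z-w(g-1)^+,\qquad z-wg^+.$$

On the event $\{g\ge2\}$, which has positive probability, both steps have size at least $w$. By (T), the sequence is not tight. □

Theorem 5.2 of Hu et al. is the following corollary without the conditions in brackets. For continuous distributions these conditions are automatic, because then $\Delta$ and $\tau$ are continuous on $[0,b]$, $\tau>0$, and $S_i(0)=1$. The condition in (iii) is implicit in their form of (1.2). The others cannot be omitted (Section 4.3).

**Corollary 4.1.** (i) *If $M_1<M_2$ on $[0,b]$ [and $\Delta(x-)>0$ for $0<x\le b$], then $\mathbf Z_n^*\Rightarrow(Z_1,Z_2)'$.*

(ii) *Let $M_1(x_0)=M_2(x_0)$, where $0<x_0<b$. Suppose that $M_1<M_2$ on a nonempty interval $(x_0,s_0]$, or on a nonempty interval $[s_0,x_0)$ [with $\Delta(x_0-)=0<\tau(x_0-)$ in the latter case]. Then $\mathbf Z_n^*$ does not converge weakly.*

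(iii) *If $M_1=M_2$ on $[0,b]$ [and $S_1(0)=S_2(0)$], then $\mathbf Z_n^*\Rightarrow(W_1,W_2)'$, where*

$$W_1=\frac{Z_1+\alpha\,[Z_1\wedge(Z_2/\sqrt\alpha)]}{1+\alpha},\qquad W_2=\frac{\alpha Z_2+[Z_2\vee(\sqrt\alpha Z_1)]}{1+\alpha}.$$

**Proof.** (i) By compactness $\inf_{[0,b]}\Delta>0$, so (a) applies.

(ii) In the latter case use (b) with $x_k\uparrow x_0$. In the former use (b) with $x_k\downarrow x_0$, noting that $\tau(x_0)>0$. Indeed, otherwise both lifetimes, given survival past $x_0$, would equal the constant $x_0+M_1(x_0)$, and $\Delta$ would vanish to the right of $x_0$.

(iii) By (1.2), $S_1=S_2$ on $[0,b]$. So (a) applies with $w_2=\alpha/(1+\alpha)$. □

This completes the proof of the main theorem. The rest of the section extends it and shows that it is sharp.

**Remark 1.** The function $S_1(x)\sigma_1^2(x)=\min_cE[(X-c)^2I(X>x)]$ is nonincreasing, so $\tau^2\ge S_1(b)\sigma_1^2(b)$ on $[0,b]$. Thus (a) and (b) exhaust all cases if $\sigma_1(b)>0$, in particular if $S_1$ is continuous. In general,

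> *$\mathbf Z_n^*$ converges weakly if and only if there are no points as in* (b), *and then its limit is $\mathbf W$.*

To prove the remaining implication, suppose that there are no such points. Let $A_\eta=\{x\in[0,b]:0<\Delta(x)<\eta\}$. Then $\sup_{A_\eta}\tau\to0$ as $\eta\downarrow0$, where $\sup\emptyset=0$. By (4.1), $Z_i$ has the law of $B(S_i\sigma_i^2)/S_i$ for a Brownian motion $B$, a representation due to Hall and Wellner (1979). Continuity of $B$ at $0$ gives $\sup_{A_\eta}|G|\to0$ a.s.

Now take $\eta=\|G\|/\sqrt n$. The difference between $(G-\sqrt n\Delta)^+$ and $G^+I[\Delta=0]$ vanishes off $A_\eta$ and is at most $|G|$ on it. So (4.3) gives $\mathbf Z_n^*=\mathbf W+o(1)$.

**Remark 2.** The convergence proofs apply to any sequence of pairs $(n_1,n_2)$ tending to infinity with $n_2/n_1\to\alpha$. So does part (ii) of the corollary if $\Delta$ is continuous on an open interval adjoining $x_0$ on the relevant side, in particular for continuous distributions. To see this, thin the values of $n_1$ so that $n(k+1)/n(k)\to\infty$. By the intermediate value theorem there are monotone $x_k\to x_0$ on that side with $\Delta(x_k)=n(k)^{-1/2}$ for large $k$. The proof of (b) now applies. Example 4 shows that this extension can fail when atoms accumulate at $x_0$.

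### 4.2. The 1-sample case

If $M_2$ is known, then

$$Z^*_{1n}=Z_{1n}-(Z_{1n}-\sqrt n\Delta)^+=Z_1-(Z_1-\sqrt n\Delta)^++o(1).$$

This is the first coordinate of (4.3) with $G=Z_1$, $w_2=1$ and $\tau^2=\sigma_1^2/S_1$. Theorem 4.1 and Remark 1 therefore hold with the same proofs, and the limit is $Z_1-Z_1^+I[\Delta=0]$.

This gives Theorem 5.1 of Hu et al., subject to the bracketed conditions in (i) and (ii) and, for separation to the right of $x_0$, to $\sigma_1(x_0)>0$. All of these are automatic for continuous distributions. Some variance condition is needed, since $Z_{1n}^*\equiv0$ when $X$ is constant.

### 4.3. Some examples

Take $b=2$ and $x_0=1$. We use the following case of the characterization of Hall and Wellner (1981). If $M$ is right continuous, bounded, and bounded away from $0$, and $x+M(x)$ is nondecreasing, then $M$ is the MRLF of the s.f. (1.2) with $S(0)=1$. In each example the variances are finite and the s.f.s have the same discontinuities, as Hu et al. require.

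**Example 1.** Let $M_1=1$ and $M_2(x)=(3-x)/2$ on $[0,1)$, and let $M_1=2$ and $M_2=3$ on $[1,\infty)$. Then $M_1<M_2$ everywhere. But $\Delta(1-)=0$ and $\sigma_1(2)>0$, so by (b) there is no weak limit. Thus (i) fails without its proviso.

**Example 2.** Let $M_1=1$ and $M_2=2$ on $[0,1)$, and let $M_1=M_2=3$ on $[1,\infty)$. Since $\Delta$ takes only the values $0$ and $1$, (a) gives weak convergence. Thus (ii) fails without $\Delta(x_0-)=0$.

**Example 3.** Let $Y=3$, and let $X$ be uniform on $(0,1)$ or equal to $3$, each with probability $1/2$. On $[0,2]$ the functions $\Delta$ and $\tau$ are continuous, and positive exactly on $[0,1)$. Remark 1 gives weak convergence. Thus (ii) fails without $\tau(x_0-)>0$.

**Example 4.** Let $t_0=\infty$ and $t_k=1+1/k$ for $k\ge1$. Let $h=0$ on $[0,1]$ and $h=1/k!$ on $[t_k,t_{k-1})$. Put $M_1=1+h$ and $M_2=1+2h$. By (ii), the full sequence has no weak limit. Along $n=k!\,(k+1)!$, however, (4.3) gives

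$$\mathbf Z_n^*=\mathbf Z+\mathbf vG^+I_{[0,t_k)}+o(1).$$

This converges in the Skorohod topology to $\mathbf Z+\mathbf vG^+I_{[0,1)}$. Indeed, $\mathbf Z$, $\mathbf v$ and $G$ are continuous at $1$, so one can use time changes that send $1$ to $t_k$ and are the identity off $[1-2/k,1+2/k]$.

## 5. Concluding remarks

Given Yang's theorem, the convergence proofs of Hu et al. were already short. The main saving is in nonconvergence, where one evaluation at three points replaces their two separate arguments and the accompanying probability estimates.

The third point also closes a gap. Their inequality (5.11) takes tightness to imply small oscillation immediately to the right of $x_0$. This does not follow in the Skorohod topology, as the convergent sequence $I_{[x_0+1/n,\,b]}$ shows. Tightness permits one step in a vanishing interval, so a proof of this kind has to exhibit two.

The proof of Theorem 4.1 uses the estimators only through (4.3). It therefore applies to any other pair of order restricted estimators with an expansion of that form.
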